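# Iterative approximation of zeros of generalized Φ-strongly monotone maps in weakly Lindelöf determined Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space and let $A:E\to2^{E^*}$ be an everywhere defined monotone map which satisfies the generalized Φ-strong monotonicity inequality at a zero $u^*$. The map need not be bounded or continuous. An explicit iteration, using one value of $A$ per step, is shown to converge strongly to $u^*$ whenever $E$ is weakly Lindelöf determined. This covers all reflexive spaces and all separable spaces. Conversely, on every other Banach space, no deterministic method using values of $A$ converges for all such maps. For the recursion $u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n)$, written in the dual variable, convergence is proved with self-adaptive steps in reflexive locally uniformly convex spaces. An application to well-posed convex minimization is included.

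*Key words and phrases.* Generalized Φ-strongly monotone map, strong convergence, weakly Lindelöf determined space, Corson compact space.

## 1. Introduction

Let $E\neq\{0\}$ be a real Banach space with dual $E^*$ and normalized duality map $J$. Throughout, maps $A:E\to2^{E^*}$ have nonempty values at every point. Such a map is *monotone* if
$$\langle \xi-\eta,x-y\rangle\ge0\qquad(\xi\in Ax,\ \eta\in Ay),$$
and *bounded* if it maps bounded sets to bounded sets. It is *generalized Φ-strongly monotone* if
$$\langle \xi-\eta,x-y\rangle\ge\Phi(\|x-y\|)\qquad(\xi\in Ax,\ \eta\in Ay),\tag{1.1}$$
where $\Phi:[0,\infty)\to[0,\infty)$ is strictly increasing and $\Phi(0)=0$.

We need this inequality only at the solution. We call $A$ *generalized Φ-strongly monotone at $u^*$* if $A$ is monotone, $0\in Au^*$, and
$$\langle \xi,x-u^*\rangle\ge\Phi(\|x-u^*\|)\qquad(x\in E,\ \xi\in Ax).\tag{1.2}$$
Then $u^*$ is the only zero of $A$. Every map which satisfies (1.1) and has a zero belongs to this class. So does the subdifferential of a continuous convex function whose minimization problem is well posed (Section 4).

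Consider the problem of approximating the solution of $0\in Au$. For the accretive counterpart of (1.2), a Mann iteration converges in every normed space when the map is bounded and uniformly continuous (see Chidume [7, p. 123]). For monotone maps, $Au$ lies in $E^*$ and must be carried back to $E$, so the geometry of $E$ enters. Extending results of Chidume, Chidume and Bello [8] in $L_p$, Chidume, Romanus and Nnyaba obtained the following theorem.

**Theorem 1.1** ([11, Theorem 3.1]). *Let $E$ be uniformly convex and uniformly smooth, and let $A:E\to E^*$ be bounded and generalized Φ-strongly monotone, with a zero $u^*$. Suppose that $\{\lambda_n\}\subset(0,1)$ satisfies*
$$\text{(i) }\sum\lambda_n=\infty,\qquad\text{(ii) }\sum\lambda_n\omega(\lambda_nM)<\infty,\qquad\text{(iii) }\omega(\lambda_nM)\le\gamma_0.$$
*Here $\omega$ is a modulus of continuity of $J^{-1}$ on bounded sets, and $M,\gamma_0$ are suitable constants depending on $A$ and $u_1$. Then the sequence*
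$$u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n)\tag{1.3}$$
*converges strongly to $u^*$.*

In the same class of spaces, Aibinu and Mewomo [1] treated bounded multivalued maps satisfying a range condition, and Chidume, Nnakwe and Adamu [10] studied a Mann-type algorithm for maps not assumed to be bounded. Chidume and Idu [9] considered bounded maximal monotone maps in these spaces. Sow, Ndiaye, Sene and Djitte [19] treated bounded uniformly monotone maps in uniformly convex spaces with a uniformly Gâteaux differentiable norm. All these results require uniform convexity.

The present paper determines exactly the spaces in which the problem can be solved for monotone maps satisfying (1.2).

- An explicit iteration converges strongly in every weakly Lindelöf determined (WLD) space (Theorem 3.1). It requires no knowledge of $\Phi$, no boundedness of $A$, and no convexity or smoothness property of the norm.
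- If $E$ is not WLD, no deterministic method using values of $A$ solves the problem for all such maps. This holds even if $\Phi$ and bounds for $A$ and $u^*$ are known (Theorem 3.2).
- The recursion (1.3), written in the dual variable, converges with self-adaptive steps in every reflexive locally uniformly convex space (Corollary 3.4). For bounded $A$ on a uniformly convex space, all sufficiently small prescribed steps with $\lambda_n\to0$ and $\sum\lambda_n=\infty$ are admissible (Corollary 3.5).

Several earlier ideas are used. Theorem 3.1 combines Bruck's iterative regularization [6] with regularization through an auxiliary Hilbert space, due to Browder and Ton [5]. Here the Hilbert space is built during the iteration, and the regularization is tied to the accumulated step length. Normalized steps are standard in subgradient methods (see [3]). Theorem 3.2 connects a resisting oracle, in the manner of Nemirovsky and Yudin [17], with a topological game of Gruenhage [12, 13]. The dual form of (1.3) is mirror descent [17], and the trapping argument in Theorem 3.3 is of the kind used by Mertikopoulos and Zhou [15].

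## 2. Preliminaries

**Definition 2.1.** The space $E$ is *weakly Lindelöf determined* if its closed unit ball contains a set $H$, with dense linear span, such that $\{h\in H:\langle\xi,h\rangle\ne0\}$ is countable for every $\xi\in E^*$.

This is one of several equivalent definitions. Every weakly compactly generated space is WLD. In particular, so are all separable spaces, all reflexive spaces, $c_0(\Gamma)$, and $L_1(\mu)$ for σ-finite $\mu$. The spaces $\ell_\infty$, $L_\infty[0,1]$ and $\ell_1(\Gamma)$ with $\Gamma$ uncountable are not WLD. See [14, Chapter 5].

A compact Hausdorff space is *Corson compact* if it is homeomorphic to a set of countably supported elements of some product $\mathbb R^\Gamma$.

**Lemma 2.2** (see [4] and [14, Chapter 5]). *The space $E$ is WLD if and only if the closed unit ball of $E^*$ is Corson compact in the weak\* topology.*

For a compact Hausdorff space $K$, consider the following game. In round $n=1,2,\dots$, the first player chooses an open set $U_n\subset K\times K$ containing the diagonal, and the second player chooses a point of $U_n$. The first player wins if every open set containing the diagonal contains all but finitely many terms of the sequence of chosen points.

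**Lemma 2.3** (Gruenhage [13]). *The space $K$ is Corson compact if and only if the first player has a winning strategy.*

**Lemma 2.4** (Xu [21]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n+\gamma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\beta_n\to0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $a_n\to0$.*

**Lemma 2.5** (see [18, Theorem 2.28]). *An everywhere defined monotone map on a Banach space is locally bounded. Consequently it is bounded on compact sets.*

The next estimate takes the place of boundedness of $A$.

**Lemma 2.6.** *Let $A$ be generalized Φ-strongly monotone at $u^*$. For each $\varepsilon>0$ there is $\kappa(\varepsilon)>0$ such that*
$$\langle\xi,x-u^*\rangle\ge\kappa(\varepsilon)(1+\|\xi\|)\quad\text{whenever }\|x-u^*\|\ge\varepsilon\text{ and }\xi\in Ax.$$
*For such $x$ and $\xi$ it follows that*
$$\langle\xi,x-\bar x\rangle\ge\kappa(\varepsilon)\quad\text{whenever }\|\bar x-u^*\|\le\kappa(\varepsilon).\tag{2.1}$$

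*Proof.* Put $t=\|x-u^*\|$ and $m=\langle\xi,x-u^*\rangle$. Then
$$m\ge t\,\Phi(\varepsilon)/\varepsilon\ge\Phi(\varepsilon).$$
For $t=\varepsilon$ this is (1.2). For $t>\varepsilon$, use monotonicity between $x$ and $u^*+\varepsilon(x-u^*)/t$, and apply (1.2) at the latter point.

By Lemma 2.5, there are $\rho\in(0,\varepsilon]$ and $M$ such that $\|\eta\|\le M$ whenever $\eta\in A(u^*+w)$ and $\|w\|\le\rho$. The inequality $\langle\xi-\eta,x-u^*-w\rangle\ge0$ gives $\langle\xi,w\rangle\le m+2Mt$. Taking the supremum over $w$, we obtain
$$\rho\|\xi\|\le\Big(1+\frac{2M\varepsilon}{\Phi(\varepsilon)}\Big)m.$$
Together with $1\le m/\Phi(\varepsilon)$, this proves the first assertion. The second follows from $|\langle\xi,\bar x-u^*\rangle|\le\kappa(\varepsilon)\|\xi\|$. ∎

The norm of $E$ is *locally uniformly convex* if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. Every reflexive space has an equivalent norm with this property (Troyanski [20]). If $E$ is reflexive and locally uniformly convex, then $J^{-1}:E^*\to E$ is everywhere defined and single-valued. We use Alber's functional [2]
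$$V(x,z)=\|x\|^2-2\langle z,x\rangle+\|z\|^2\qquad(x\in E,\ z\in E^*).$$

**Lemma 2.7.** *Let $E$ be reflexive and locally uniformly convex. Then:*

(a) $V(x,z')\le V(x,z)+2\langle z'-z,J^{-1}z'-x\rangle$.

(b) $(\|x\|-\|z\|)^2\le V(x,z)\le2(\|x\|+\|z\|)\,\|J^{-1}z-x\|$.

(c) *If $V(x,z_n)\to0$, then $J^{-1}z_n\to x$. In particular, $J^{-1}$ is norm continuous.*

*Proof.* Part (a) is the subgradient inequality for $\|\cdot\|^2$ at $z'$. The lower bound in (b) is immediate. The upper bound follows from
$$V(x,z)=\|x\|^2-\|u\|^2+2\langle z,u-x\rangle,\qquad u=J^{-1}z.$$

In (c), put $u_n=J^{-1}z_n$. By (b), $\|u_n\|=\|z_n\|\to\|x\|$, which settles the case $x=0$. Also $\langle z_n,x\rangle\to\|x\|^2$, so $\langle z_n,u_n+x\rangle\to2\|x\|^2$. For $x\ne0$ this gives $\|u_n+x\|\to2\|x\|$, and hence $u_n\to x$. Finally, $z_n\to z$ implies $V(J^{-1}z,z_n)\to0$. ∎

## 3. Main results

Let $E$ be WLD and let $H$ be as in Definition 2.1. Choose any $u_1\in E$ and put $s_1=2$. Given $u_n$ and $s_n$, take any $\xi_n\in Au_n$ and set
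$$\lambda_n=\frac1{s_n(1+\|\xi_n\|^2)},\qquad\theta_n=s_n^{-1/4},\qquad s_{n+1}=s_n+\lambda_n,\tag{3.1}$$
$$u_{n+1}=u_n-\lambda_n\Big(\sum_{k=1}^n4^{-k}\langle\xi_n,g_k\rangle g_k+\theta_n(u_n-u_1)\Big).\tag{3.2}$$
The directions $g_k\in H$ are subject to one condition:

**(D)** Every $h\in H$ such that $\langle\xi_n,h\rangle\ne0$ for some $n$ occurs among the $g_k$.

Condition (D) can always be met as the iteration runs. For each $\xi\in E^*$, fix a sequence $h(\xi,1),h(\xi,2),\dots$ in $H$ containing all elements of $H$ on which $\xi$ does not vanish. If $k=2^{i-1}(2j-1)$, put $g_k=h(\xi_i,j)$. Since $i\le k$, this vector is available at step $k$. If $E$ is separable, one can simply fix a sequence $\{g_k\}$ in the unit ball with dense linear span, and take $H=\{g_k:k\ge1\}$.

**Theorem 3.1.** *Let $E$ be a WLD real Banach space, and let $A:E\to2^{E^*}$ be generalized Φ-strongly monotone at $u^*$. Then every sequence $\{u_n\}$ generated by (3.1) and (3.2), with directions satisfying* (D)*, converges strongly to $u^*$.*

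*Proof.* Fix a run of the iteration, so that the whole sequence $\{g_k\}$ is determined. Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $\ell_2$. Define
$$T:\ell_2\to E,\qquad Tc=\sum_{k\ge1}2^{-k}c(k)g_k.$$
The operator $T$ is compact, $\|T\|\le1$, and $(T^*\xi)(k)=2^{-k}\langle\xi,g_k\rangle$.

Put $\alpha_n=\lambda_n\theta_n\in(0,\frac12]$. By (3.1),
$$\lambda_n^2(1+\|\xi_n\|^2)=\alpha_n\theta_n^3\le\alpha_n.\tag{3.3}$$
By (3.2), $u_n=u_1+Tc_n$, where $c_1=0$ and
$$c_{n+1}=(1-\alpha_n)c_n-\lambda_nT^*\xi_n+e_n.\tag{3.4}$$
Here $e_n$ is $\lambda_nT^*\xi_n$ with its first $n$ coordinates replaced by zero. Thus $|e_n|^2\le4^{-n}\alpha_n$. We shall twice use the convexity inequality
$$|p+q|^2\le\frac{|p|^2}{1-\alpha_n}+\frac{|q|^2}{\alpha_n}.\tag{3.5}$$

**Step 1: Comparison with regularized solutions.** The map $c\mapsto T^*A(u_1+Tc)$ is monotone on $\ell_2$. Let $B$ be a maximal monotone extension of it. By Minty's theorem [16], $B+\theta_nI$ is surjective, so there is $y_n\in\ell_2$ with $-\theta_ny_n\in By_n$.

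Put $b=\|\xi_1\|$. Since $T^*\xi_1\in B0$, monotonicity gives $\theta_n|y_n|\le b$. Monotonicity between $y_n$ and $y_{n+1}$ gives
$$\theta_{n+1}|y_{n+1}-y_n|\le(\theta_n-\theta_{n+1})|y_n|.$$
Therefore
$$|y_{n+1}-y_n|\le b\,(s_{n+1}^{1/4}-s_n^{1/4})\le b\lambda_ns_n^{-3/4}=b\alpha_n\theta_n^2.$$

Let $d_n=|c_n-y_n|$. By (3.4), $c_{n+1}-y_{n+1}=p+q$, where
$$p=(1-\alpha_n)(c_n-y_n)-\lambda_n(T^*\xi_n+\theta_ny_n),\qquad q=e_n+y_n-y_{n+1}.$$
Since $T^*\xi_n\in Bc_n$, we have $(T^*\xi_n+\theta_ny_n,\,c_n-y_n)\ge0$. Using (3.3), we find
$$|p|^2\le(1-\alpha_n)^2d_n^2+\lambda_n^2(\|\xi_n\|+b)^2\le(1-\alpha_n)^2d_n^2+(1+b^2)\alpha_n\theta_n^3,$$
$$|q|^2\le2\cdot4^{-n}\alpha_n+2b^2\alpha_n^2\theta_n^4.$$
Now (3.5) yields
$$d_{n+1}^2\le(1-\alpha_n)d_n^2+4(1+b^2)\alpha_n\theta_n^3+2\cdot4^{-n}.\tag{3.6}$$

**Step 2: $\sum\lambda_n=\infty$, $\theta_n\to0$ and $d_n\to0$.** Suppose that $\{s_n\}$ is bounded. Then $\sum\alpha_n<\infty$, so $\{d_n\}$ is bounded by (3.6). Since $|y_n|\le bs_n^{1/4}$, the sequence $\{c_n\}$ is bounded too. As $T$ is compact, $\{u_n\}$ is relatively compact, and $\{\xi_n\}$ is bounded by Lemma 2.5. But then (3.1) gives $\inf\lambda_n>0$, which contradicts the boundedness of $\{s_n\}$.

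Hence $s_n\to\infty$, so $\sum\lambda_n=\infty$ and $\theta_n\to0$. Moreover,
$$\sum_{k\le n}\alpha_k\ge s_n^{-1/4}(s_{n+1}-2)\to\infty.$$
Lemma 2.4 and (3.6) give $d_n\to0$.

**Step 3: $u^*$ lies in the closure of $u_1+T\ell_2$.** Suppose that its distance from this set is $\varepsilon>0$, and let $\kappa=\kappa(\varepsilon)$. Choose a finite linear combination $w$ of elements of $H$ with $\|u_1+w-u^*\|\le\kappa$.

Delete from $w$ the terms whose vectors do not occur among the $g_k$. What remains equals $Tv$ for some $v\in\ell_2$. By (D), every $\xi_n$ vanishes on the deleted terms. Since $\|u_n-u^*\|\ge\varepsilon$, inequality (2.1) gives
$$(T^*\xi_n,c_n-v)=\langle\xi_n,u_n-u_1-w\rangle\ge\kappa\qquad(n\ge1).$$

Apply (3.5) with $p=(1-\alpha_n)(c_n-v)-\lambda_nT^*\xi_n$ and $q=e_n-\alpha_nv$. By (3.3),
$$\begin{aligned}|c_{n+1}-v|^2&\le(1-\alpha_n)|c_n-v|^2-2\kappa\lambda_n+2\alpha_n+2\alpha_n|v|^2+2\cdot4^{-n}\\&\le|c_n-v|^2-2\lambda_n\big(\kappa-\theta_n(1+|v|^2)\big)+2\cdot4^{-n}.\end{aligned}$$
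Summing over $n$ and using Step 2, we obtain $|c_n-v|^2\to-\infty$, which is impossible.

**Step 4: Convergence.** Put $x_n=u_1+Ty_n$. Fix $\varepsilon>0$ and let $\kappa=\kappa(\varepsilon)$. By Step 3, there is $v\in\ell_2$ such that $\bar x=u_1+Tv$ satisfies $\|\bar x-u^*\|\le\min\{\varepsilon,\kappa\}$.

Suppose that $\|x_n-u^*\|\ge3\varepsilon$. Then $x=\frac12(x_n+\bar x)$ satisfies $\|x-u^*\|\ge\varepsilon$. Take $\zeta\in Ax$, so that $T^*\zeta\in B(\frac12(y_n+v))$. By (2.1) and the monotonicity of $B$,
$$\kappa\le\langle\zeta,x-\bar x\rangle=\tfrac12(T^*\zeta,y_n-v)\le\tfrac12\theta_n(y_n,v-y_n)\le\tfrac18\theta_n|v|^2.$$
This fails for all large $n$. Hence $x_n\to u^*$. Since $\|u_n-x_n\|\le d_n\to0$, it follows that $u_n\to u^*$. ∎

We next show that the hypothesis on $E$ cannot be weakened. A *deterministic method* on $E$ is an arbitrary map $\mathcal M$ from the finite sequences in $E^*$ into $E$. Applied to $A:E\to E^*$, it generates
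$$u_1=\mathcal M(\varnothing),\qquad u_{n+1}=\mathcal M(Au_1,\dots,Au_n).$$
No continuity or computability of $\mathcal M$ is required.

For $m\in\mathbb N$, let $\mathcal A_m$ be the class of monotone maps $A:E\to E^*$ which have a zero $u^*$ with $\|u^*\|\le1$ and satisfy
$$\|Ax\|\le1,\qquad\langle Ax,x-u^*\rangle\ge\tfrac1m\|x-u^*\|\qquad(x\in E).$$

**Theorem 3.2.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ is WLD.*

(b) *There is a deterministic method whose iterates converge strongly to $u^*$ for every $\Phi$, every $u^*$, and every $A:E\to E^*$ which is generalized Φ-strongly monotone at $u^*$.*

(c) *For each $m$ there is a deterministic method $\mathcal M_m$ such that the zero of every $A\in\mathcal A_m$ lies in the closed linear span of the points generated from $A$.*

Condition (c) is satisfied as soon as the generated points, a subsequence of them, or averages of them converge weakly to the zero. It therefore also covers schemes with line searches or several evaluations per step.

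*Proof.* Theorem 3.1, with the rule given after (D), shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). Interleave the methods by performing step $j$ of $\mathcal M_m$ at time $2^{m-1}(2j-1)$. This gives one method $\mathcal M$ with the property in (c) for all $m$. Let $K$ be the closed unit ball of $E^*$ with the weak\* topology. Fix a map $\nu:E\to K$ with $\langle\nu(u),u\rangle=\|u\|$.

**Step 1: A resisting oracle.** Given $f_1,f_2,\ldots\in K$, put
$$\ell_0(u)=\|u\|-2,\qquad\ell_k(u)=-\langle f_k,u\rangle\quad(k\ge1).$$
Define $u_n$ and $\xi_n$ recursively. Set $u_n=\mathcal M(\xi_1,\dots,\xi_{n-1})$, and let $k(n)$ be the least index in $\{0,\dots,n\}$ which maximizes $\ell_k(u_n)$. Put $\xi_n=\nu(u_n)$ if $k(n)=0$, and $\xi_n=-f_{k(n)}$ otherwise. The point $u_n$ depends only on $f_1,\dots,f_{n-1}$, and we write
$$u_n=\sigma(f_1,\dots,f_{n-1}).$$

**Claim.** *If*
$$\langle f_n,u_k\rangle=0\quad\text{for all }k\le n,\tag{3.7}$$
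*then no $x\in E$ satisfies $\inf_n\langle f_n,x\rangle>0$.*

Suppose that $\|x\|=1$ and $\delta=\inf_n\langle f_n,x\rangle>0$. Then $\delta\le1$. Choose an integer $m\ge3/\delta$ and define
$$G(u)=\tfrac1m\|u-x\|-\delta,\qquad F(u)=\max\Big\{G(u),\ \sup_{k\ge0}\ell_k(u)\Big\}.$$
The function $F$ is convex and 1-Lipschitz, and $F(x)=-\delta$. Thus
$$F(u)-F(x)\ge\tfrac1m\|u-x\|\qquad(u\in E).\tag{3.8}$$

The choice of $m$ gives $G\le\ell_0/m\le\max\{\ell_0,0\}$. By (3.7), $\ell_k(u_n)=0$ for all $k\ge n$. Consequently
$$F(u_n)=\max_{0\le k\le n}\ell_k(u_n)\ge0,\tag{3.9}$$
and $k(n)$ is the least of all indices $k\ge0$ with $\ell_k(u_n)=F(u_n)$. It follows that $u_n\ne x$, that $\xi_n\in\partial F(u_n)$, and that $\xi_n=\xi_{n'}$ whenever $u_n=u_{n'}$.

There is therefore a selection $A$ of $\partial F$ with $Ax=0$ and $Au_n=\xi_n$ for all $n$. By (3.8) and the subgradient inequality, $A\in\mathcal A_m$. Applied to $A$, the method $\mathcal M$ generates $\{u_n\}$, so $x$ lies in the closed linear span of this sequence. But (3.7) and $\|f_n\|\le1$ imply that $f_n\to0$ pointwise on that closed span. This contradicts $\delta>0$ and proves the claim.

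**Step 2: Forcing weak\* convergence.** We apply the claim to all subsequences at once, a device from [12]. Let $Y(f_1,\dots,f_{n-1})$ be the linear span of the points $\sigma(t)$, where $t$ runs over all subsequences of $(f_1,\dots,f_{n-1})$, including the empty one. This space is finite-dimensional. Suppose that
$$f_n\in K\cap Y(f_1,\dots,f_{n-1})^\perp\qquad(n\ge1).\tag{3.10}$$
Then every infinite subsequence of $\{f_n\}$, with its own associated points, satisfies (3.7).

If $\langle f_n,x\rangle\not\to0$ for some $x$, then some subsequence has a positive infimum at $x$ or at $-x$. The claim excludes this. So (3.10) implies that $f_n\to0$ weak\*.

**Step 3: A winning strategy.** We describe a strategy for the first player in the game of Lemma 2.3. Suppose that auxiliary functionals $f_1,\dots,f_{n-1}$ have been chosen, and put $Y_n=Y(f_1,\dots,f_{n-1})$. The first player chooses
$$U_n=\{(p,q)\in K\times K:\ \|(p-q)|_{Y_n}\|<1/n\}.$$
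This set contains the diagonal, and it is open because $Y_n$ is finite-dimensional.

Let $(p_n,q_n)\in U_n$ be the reply. By the Hahn–Banach theorem, choose $r_n\in E^*$ which agrees with $p_n-q_n$ on $Y_n$ and has norm less than $1/n$. Put
$$f_n=\tfrac13(p_n-q_n-r_n).$$
Then (3.10) holds, so $p_n-q_n\to0$ weak\* by Step 2. Every cluster point of $\{(p_n,q_n)\}$ therefore lies on the diagonal. Since $K\times K$ is compact, each open set containing the diagonal contains all but finitely many terms of this sequence.

The strategy is thus winning. By Lemma 2.3, $K$ is Corson compact, and by Lemma 2.2, $E$ is WLD. ∎

We now return to (1.3). To avoid assuming smoothness, we write it in the dual variable. For $z_1\in E^*$ and steps $\lambda_n>0$, no longer given by (3.1), let
$$u_n=J^{-1}z_n,\qquad\xi_n\in Au_n,\qquad z_{n+1}=z_n-\lambda_n\xi_n.\tag{3.11}$$
If $E$ is smooth and $A$ is single-valued, this is exactly (1.3). Put $\tau_n=\lambda_n(1+\|\xi_n\|)$.

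**Theorem 3.3.** *Let $E$ be reflexive and locally uniformly convex, and let $A:E\to2^{E^*}$ be generalized Φ-strongly monotone at $u^*$. Let $\{u_n\}$ satisfy (3.11) with $\sum\tau_n=\infty$. Then $u_n\to u^*$ if and only if $\|u_{n+1}-u_n\|\to0$.*

*Proof.* Necessity is clear. Put $V_n=V(u^*,z_n)$. By Lemma 2.7(a),
$$V_{n+1}\le V_n-2\lambda_n\langle\xi_n,u_n-u^*\rangle+2\tau_n\|u_{n+1}-u_n\|.$$
Fix $\varepsilon>0$, let $\kappa=\kappa(\varepsilon)$, and consider an index $n$ with
$$\|u_{n+1}-u_n\|\le\min\{\varepsilon,\kappa/2\}.\tag{3.12}$$
If $\|u_n-u^*\|\ge\varepsilon$, apply Lemma 2.6. Otherwise $\|u_{n+1}-u^*\|\le2\varepsilon$, and we apply Lemma 2.7(b). The two cases give, respectively,
$$V_{n+1}\le V_n-\kappa\tau_n\qquad\text{or}\qquad V_{n+1}\le8\varepsilon(\|u^*\|+\varepsilon).\tag{3.13}$$

If $\|u_{n+1}-u_n\|\to0$, then (3.12) holds for all large $n$. Since $V_n\ge0$ and $\sum\tau_n=\infty$, the second alternative in (3.13) occurs infinitely often. Once it occurs at a large index, both alternatives preserve its bound. Thus $\limsup V_n\le8\varepsilon(\|u^*\|+\varepsilon)$. As $\varepsilon$ is arbitrary, $V_n\to0$, and Lemma 2.7(c) gives $u_n\to u^*$. ∎

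**Corollary 3.4.** *Let $E$ and $A$ be as in Theorem 3.3. In (3.11), take $\lambda_n=\tau_n/(1+\|\xi_n\|)$, where $\tau_n$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\Big\|J^{-1}\Big(z_n-\frac{\tau\,\xi_n}{1+\|\xi_n\|}\Big)-u_n\Big\|\le\Big(1+\sum_{k<n}\tau_k\Big)^{-1}.\tag{3.14}$$
*Then $u_n\to u^*$ for every $z_1\in E^*$.*

*Proof.* The number $\tau_n$ exists because $J^{-1}$ is continuous. Suppose that $\sum\tau_n<\infty$. Then $\{z_n\}$ converges in norm to some $z$, and $\tau_n\to0$. For all large $n$, the value $\tau=2\tau_n$ was therefore rejected. For this value, the left side of (3.14) tends to zero by continuity of $J^{-1}$ at $z$, while the right side has a positive limit. This is a contradiction.

Hence $\sum\tau_n=\infty$, and (3.14) gives $\|u_{n+1}-u_n\|\to0$. Theorem 3.3 applies. ∎

The test (3.14) requires no additional evaluation of $A$. For bounded maps on uniformly convex spaces, the steps can be prescribed.

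**Corollary 3.5.** *Let $E$ be uniformly convex, and let $A:E\to2^{E^*}$ be bounded and generalized Φ-strongly monotone at $u^*$. Suppose that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Then every bounded sequence $\{u_n\}$ satisfying (3.11) converges strongly to $u^*$. Moreover, for each $z_1$ there is $\gamma>0$, independent of the steps, such that $\{u_n\}$ is bounded whenever $\sup\lambda_n\le\gamma$.*

*Proof.* Since $E^*$ is uniformly smooth, $J^{-1}$ is uniformly continuous on bounded sets. If $\{u_n\}$ is bounded, then so are $\{z_n\}$ and $\{\xi_n\}$, and $z_{n+1}-z_n\to0$. Hence $u_{n+1}-u_n\to0$, and Theorem 3.3 applies.

For the last assertion, put
$$r=\max\{V(u^*,z_1),\,8(\|u^*\|+1)\},\qquad R=\|u^*\|+\sqrt r.$$
Let $M$ bound $A$ on the ball of radius $R$ about the origin. Choose $\gamma>0$ so that
$$\|J^{-1}z-J^{-1}z'\|\le\min\{1,\kappa(1)/2\}\quad\text{whenever }\|z\|\le R,\ \|z-z'\|\le\gamma M.$$
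If $V(u^*,z_n)\le r$, then $\|u_n\|=\|z_n\|\le R$. So (3.12) holds with $\varepsilon=1$, and (3.13) gives $V(u^*,z_{n+1})\le r$. The assertion follows by induction. ∎

## 4. Application to convex optimization problems

A minimizer $u^*$ of $f:E\to\mathbb R$ is *strong* if $f(x_n)\to f(u^*)$ implies $x_n\to u^*$. This is well-posedness in the sense of Tikhonov.

**Lemma 4.1.** *If $f:E\to\mathbb R$ is continuous and convex with a strong minimizer $u^*$, then $\partial f$ is generalized Φ-strongly monotone at $u^*$ for some $\Phi$.*

*Proof.* The map $\partial f$ is monotone with nonempty values, and $0\in\partial f(u^*)$. Put
$$\Phi(t)=\inf\{f(x)-f(u^*):\|x-u^*\|=t\}.$$
Then $\Phi(0)=0$, and $\Phi(t)>0$ for $t>0$ because the minimizer is strong. By convexity, $\Phi(t)/t$ is nondecreasing, so $\Phi$ is strictly increasing. Finally, for $\xi\in\partial f(x)$,
$$\langle\xi,x-u^*\rangle\ge f(x)-f(u^*)\ge\Phi(\|x-u^*\|).\qquad∎$$

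**Theorem 4.2.** *Let $E$ be a real Banach space.*

(a) *Suppose that $E$ is WLD and that $f:E\to\mathbb R$ is continuous and convex with a strong minimizer $u^*$. Then the iteration of Theorem 3.1, with arbitrary $\xi_n\in\partial f(u_n)$, converges strongly to $u^*$.*

(b) *Suppose that $E$ is not WLD. Consider any deterministic method which receives the function value and one subgradient at each point it generates. Then there are a 1-Lipschitz convex function with a strong minimizer, and a selection of its subdifferential, for which the minimizer lies outside the closed linear span of the generated points.*

*Proof.* Part (a) follows from Lemma 4.1 and Theorem 3.1.

For (b), suppose that some method has no such counterexample. Repeat Steps 1–3 of the proof of Theorem 3.2, giving the method at $u_n$ both $\xi_n$ and the number $\max_{0\le k\le n}\ell_k(u_n)$. These data depend only on $f_1,\dots,f_n$, so $\sigma$ is still well defined. In the proof of the claim, the number supplied equals $F(u_n)$ by (3.9), and $x$ is a strong minimizer of $F$ by (3.8). The claim therefore holds. Steps 2 and 3 then show that $E$ is WLD, a contradiction. ∎

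**Remark 1.** Theorem 3.1 applies to every map and space in Theorem 1.1. It removes uniform convexity, uniform smoothness, reflexivity, boundedness and single-valuedness, and its parameters involve no unknown constants. It applies, for example, in $\ell_1$, $L_1[0,1]$, $c_0$ and $C[0,1]$. No rate of convergence is asserted.

**Remark 2.** Condition (ii) of Theorem 1.1 forces $\lambda_n\to0$, and (iii) is a smallness condition. Corollary 3.5 thus removes smoothness and the summability condition (ii) for the original recursion. The steps $\lambda_n=\gamma/\log(n+2)$ are admissible, although they violate (ii) even in a Hilbert space.

**Remark 3.** The convergence results cover both (1.1), when a zero exists, and the weaker condition (1.2). The necessity of the WLD property in Theorem 3.2 is proved for monotone maps satisfying (1.2). It is not asserted for the smaller class (1.1).

**Remark 4.** The minimization result [11, Theorem 4.6] is stated for differentiable, convex, bounded and coercive $f$. Its proof, through [11, Lemma 4.5], also uses convexity of $f-\frac12\|\cdot\|^2$. Some additional hypothesis is needed, since $t\mapsto\max\{|t|-1,0\}^2$ has many minimizers. If $f-\frac12\|\cdot\|^2$ is convex and $E$ is uniformly convex, the minimizer is strong, so Theorem 4.2(a) applies.
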